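# Active and Passive Testing of Polynomial Threshold Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many labels are needed to decide whether an unknown classifier on Gaussian inputs in $\mathbb R^d$ is the sign of a polynomial of degree $k$, or is $\epsilon$-far from every such function. Existing testers that improve on learning cover only halfspaces, the case $k=1$. We present Network-Test, which for every fixed $k$ and $\epsilon$ uses $O(d^{k/2})$ random examples, the square root of the number of parameters. We prove that this is optimal. We also show that choosing the labeled points adaptively from a polynomial-size pool saves at most a factor $O(\sqrt{\log d})$. When arbitrary points may be queried, a variant of the algorithm uses a number of labels that does not depend on $d$.

## 1 Introduction

We consider a learner who wants to know whether a polynomial classifier of a given degree can fit a labeling, before paying for the labels needed to train one. Two features make this harder than the same question for linear classifiers: **1)** a polynomial of degree $k\ge2$ has no fixed normal form under rotations, so there is no single reference function to compare the data with, and **2)** the class has order $d^k$ parameters, and we want an answer from far fewer labels than that.

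As an example, take a laboratory with a large archive of specimens, each described by $d$ measurements, and an expensive assay that labels a specimen. Fitting a rule with all pairwise interactions takes order $d^2$ assays. The laboratory would like to run a much smaller study first, to see whether any such rule works. It may assay random specimens or choose them one at a time from the archive, but it usually cannot manufacture a specimen with prescribed measurements.

This is a property testing problem (Goldreich et al., 1998), and it has been studied in depth for halfspaces under the Gaussian distribution. Matulef et al. (2010) and Mossel and Neeman (2015) test halfspaces with $\mathrm{poly}(1/\epsilon)$ membership queries. Balcan et al. (2012) introduced the pool-based, or *active*, model. For constant $\epsilon$ they gave a tester with $O(\sqrt{d\log d})$ random examples, together with lower bounds of $\Omega(\sqrt{d/\log d})$ for passive testers and $\Omega((d/\log d)^{1/3})$ for active testers. Harms (2019) extended the upper bound to rotation-invariant distributions, and Chen et al. (2026) treat relative error. In a related line, Kong and Valiant (2018) estimate the accuracy of the best linear model from $O(\sqrt d)$ isotropic examples. Much less is known for higher degrees. Blais et al. (2021) show that *distribution-free* testing of polynomial threshold functions from samples is nearly as costly as learning, and they note the lack of earlier testing bounds for degree greater than one. Under the Gaussian distribution, the best tester we know of for $k\geq2$, in any of these models, learns a hypothesis from order $d^k$ labels and then validates it.

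**Contributions.** For every fixed $k\ge1$ and $\epsilon\in(0,1/2)$ we prove the following bounds on the number of labels.

| Access to labels | Upper bound | Lower bound |
|---|---|---|
| Random examples | $O(d^{k/2})$ | $\Omega(d^{k/2})$ |
| Adaptive, from a pool of size $\mathrm{poly}(d)$ | $O(d^{k/2})$ | $\Omega(d^{k/2}/\sqrt{\log d})$ |
| Membership queries | $O(1)$ | $\Omega(1)$ |

The upper bounds rest on one structural result. The optimal regularized logistic loss over polynomials of degree $k$ is approximated, in all dimensions at once, by a fixed linear combination of tensor networks in the Hermite coefficients of the labeling. The constants hidden in the upper bounds are very large, and we do not claim a polynomial dependence on $1/\epsilon$.

## 2 Preliminaries

**The problem.** Let $\mathcal P$ be the space of real polynomials of degree at most $k$ on $\mathbb R^d$. A *polynomial threshold function* (PTF) is a function $\mathrm{sign}(p)$ with $p\in\mathcal P$, where $\mathrm{sign}(0)=1$. We work under the following assumption.

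**Assumption 1.** Inputs are distributed as $X\sim\mathcal N(0,I_d)$.

Since $\mathcal P$ is closed under affine changes of variables, this covers any known Gaussian distribution. A measurable $f:\mathbb R^d\to\{\pm1\}$ is *$\epsilon$-far* if $\mathbb P(f(X)\ne\mathrm{sign}\,p(X))\ge\epsilon$ for all $p\in\mathcal P$. A *tester* accepts every PTF and rejects every $\epsilon$-far function, each with probability at least $2/3$. We consider three kinds.

- A *passive* tester receives i.i.d. examples $(X,f(X))$.
- An *active* tester sees a pool of $u$ i.i.d. unlabeled points and adaptively requests the labels of some of them.
- A *query* tester may evaluate $f$ anywhere.

**Hermite tensors.** For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the Gaussian measure. For tensors they are the Euclidean (Frobenius) ones. Let $\Pi$ be the orthogonal projection onto $\mathcal P$ and $\varphi$ the density of $X$. Define

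$$\mathbf H_j=(-1)^j\nabla^j\varphi/\varphi,\qquad C_j(f)=\mathbb E[f(X)\mathbf H_j(X)]=\nabla_a^j\,\mathbb Ef(X+a)\big|_{a=0}.$$

The map $p\mapsto(C_0(p),\dots,C_k(p))$ is a bijection from $\mathcal P$ to tuples of symmetric tensors, and $C_j(p)=\mathbb E\nabla^jp(X)$. For $j\le k$ we have $C_j(\Pi f)=C_j(f)$. We also use the standard relations

$$\langle f,h\rangle=\sum_{j\ge0}\frac{\langle C_j(f),C_j(h)\rangle}{j!},\qquad \mathbb E\langle A,\mathbf H_j(X)\rangle^2\le j!\,\|A\|^2\quad\text{for every }j\text{-tensor }A.\tag{1}$$

**A convex surrogate.** For $\lambda>0$ let

$$\mathrm{OPT}_\lambda(f)=\min_{p\in\mathcal P}\Big\{\mathbb E\log\big(1+e^{-2f(X)p(X)}\big)+\frac\lambda2\|p\|^2\Big\}.$$

**Proposition 1.** *For every $k$ and $\epsilon$ there is $\lambda>0$, independent of $d$, such that $\mathrm{OPT}_\lambda(f)\le\epsilon/6$ if $f$ is a PTF and $\mathrm{OPT}_\lambda(f)\ge2\epsilon/3$ if $f$ is $\epsilon$-far.*

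*Proof.* See Appendix A. ∎

We use the logistic loss because it is affine in the label. With $\Psi(t)=\log(2\cosh t)$, we have $\log(1+e^{-2yt})=\Psi(t)-yt$ for $y=\pm1$. Writing $c=\Pi f$, we get

$$\mathrm{OPT}_\lambda(f)=\min_{p\in\mathcal P}J_c(p),\qquad J_c(p)=\mathbb E\Psi(p(X))-\langle c,p\rangle+\frac\lambda2\|p\|^2.\tag{2}$$

So the surrogate depends on $f$ only through $c$, whose coefficients are the degree-$k$ Chow parameters of $f$. The task is to estimate this one function of $c$ without estimating its order $d^k$ coordinates.

## 3 The Network-Test Algorithm

A *network* is a finite multigraph $G=(V,E)$ **without loops**. Its value at $f$ is obtained by placing the tensor $C_{\deg v}(f)$ at each vertex $v$ and contracting along the edges:

$$I_G(f)=\sum_{\iota:E\to[d]}\ \prod_{v\in V}\big(C_{\deg v}(f)\big)_{(\iota(e))_{e\ni v}}.$$

An isolated vertex contributes the factor $C_0(f)$, and the empty network has value $1$. A *network polynomial* is a finite sum $\sum_Ga_GI_G$ in which neither the networks nor the coefficients depend on $d$. Networks with a vertex of degree above $k$ vanish on $\mathcal P$, so we always discard them. For the remaining ones, $I_G(f)=I_G(\Pi f)$.

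> **Algorithm 1: Network-Test**
>
> 1. Take $\lambda$ from Proposition 1, and $\Lambda=\sum_Ga_GI_G$ from Lemma 2 with $\delta=\epsilon/10$. Let $r$ be the largest number of vertices of a network in $\Lambda$.
> 2. For $v=1,\dots,r$, draw a fresh batch of $m$ examples and compute $\widehat C^{(v)}_j=\frac1m\sum_{i=1}^mf(X_i)\mathbf H_j(X_i)$ for $0\le j\le k$.
> 3. For each $G$, compute $\widehat I_G$ by placing $\widehat C^{(v)}_{\deg v}$ at its $v$-th vertex.
> 4. Accept if and only if $\sum_Ga_G\widehat I_G\le2\epsilon/5$.

**Intuition.** The value of (2) does not change when $f$ is rotated, so it should be a function of rotation invariants of $c$. For $k=1$ the connected networks give $\mathbb Ef$ and $\|C_1(f)\|^2$, the two statistics of Matulef et al. (2010). For $k=2$ they also give cycles $\mathrm{Tr}(C_2^s)$ with $s\ge2$, and paths $C_1^\mathsf TC_2^sC_1$. Invariance alone is not enough, because the size and the coefficients of an approximating polynomial could grow with $d$. The next lemma shows that they need not.

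**Lemma 2.** *For every $k$, $\lambda>0$ and $\delta>0$ there is a network polynomial $\Lambda$ such that, for all $d$ and all $c\in\mathcal P$ with $\|c\|\le1$,*

$$\Big|\Lambda(c)-\min_{p\in\mathcal P}J_c(p)\Big|\le\delta.$$

*Proof.* See Appendix B. ∎

**Sketch of the proof of Lemma 2.** The proof has three parts. **1)** A number of gradient steps independent of $d$ nearly minimizes $J_c$, and the only nonlinear operation in a step is $p\mapsto\Pi\tanh(p)$. Similar iterations are used to reconstruct a function from its Chow parameters (Trevisan et al., 2009; De et al., 2014; Diakonikolas et al., 2018). **2)** We write $X$ as a sum of many small independent Gaussian vectors, which makes $p(X)$ nearly multilinear in them. This device is used, for example, by Kane (2011). **3)** We integrate out these vectors one at a time. Each integration preserves approximability by networks, because it can be truncated using a *quadratic* function of that vector.

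**Remark 1.** One might hope to replace $\tanh$ by a univariate polynomial directly. For $k\ge3$ the tails of $p(X)$ are too heavy for this approach: already the law of $X_1^3$ is not determined by its moments (Berg, 1988). The same obstacle appears in testable learning (Slot et al., 2024). Parts 2 and 3 avoid it.

**Performance Analysis.** At $m\asymp d^{k/2}$, the error of $\widehat C_k^{(v)}$ is far larger than the tensor it estimates. Most of this error cancels in the contraction.

**Proposition 3.** *If $G$ has at most $r$ vertices, all of degree at most $k$, then*

$$\mathbb E\big(\widehat I_G-I_G(f)\big)^2\le(k!)^r\Big[\big(1+d^{k/2}/m\big)^r-1\Big].$$

The proof is in Appendix C.1. The exponent $k/2$ arises because $s$ vertices span at most $ks/2$ edges. Related graph-indexed statistics are used for spectrum estimation by Kong and Valiant (2017) and for spiked tensors by Kunisky et al. (2024). We can now state the main upper bound, proved in Appendix C.2.

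**Theorem 4.** *For every $k$ and $\epsilon$ there is $B=B(k,\epsilon)$ such that, in every dimension $d$, Network-Test with $m=\lceil Bd^{k/2}\rceil$ is a passive tester for degree-$k$ PTFs. It uses $O_{k,\epsilon}(d^{k/2})$ examples and $d^{O_{k,\epsilon}(1)}$ arithmetic operations.*

**Remark 2.** Lemma 2 and Proposition 3 apply unchanged to random labels $Y\in\{\pm1\}$, with $f(x)=\mathbb E[Y\mid X=x]$. Hence the optimal regularized logistic loss of degree-$k$ polynomials can be estimated to any fixed accuracy from $O(d^{k/2})$ examples, with no assumption on the labels.

**Membership Queries.** The value of a network is also a derivative of the expected product of the labels of correlated points. This gives an estimator whose cost does not involve $d$, described in Appendix C.3.

**Theorem 5.** *For every $k$ and $\epsilon$, degree-$k$ PTFs have a non-adaptive query tester that makes $O_{k,\epsilon}(1)$ queries in every dimension.*

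## 4 Lower Bounds

Theorems 4 and 5 leave a wide range for active testers. We show that a pool of moderate size is worth little more than random examples.

The difficulty is that the queried set depends on the labels already seen. A union bound over all possible query sets is too costly. Instead we follow the *recursive residuals* (Brown et al., 1975), the standardized errors made in predicting each new observation from the earlier ones. They stay standard normal under adaptive selection. Riquelme et al. (2017) use an induction on such residuals to keep the exact Gaussian law of least squares under adaptive allocation, and we use a similar induction to compute a divergence.

**Lemma 6.** *Let $u\ge2$, $1\le q\le u$ and $0<\beta\le1/2$. Let $K$ be a $u\times u$ correlation matrix whose principal submatrices of size $q$ satisfy $\|K_S-I\|\le\beta$ in Frobenius norm. A deterministic algorithm adaptively reads $q$ distinct coordinates of $Y\in\mathbb R^u$. Let $P$ and $P_0$ be the laws of its observations when $Y\sim\mathcal N(0,K)$ and $Y\sim\mathcal N(0,I)$. Then*

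$$\mathrm{KL}(P\,\|\,P_0)\le5\beta^2\log u.$$

*Proof.* See Appendix D.1. ∎

**Theorem 7.** *For every $k\ge1$ there is $c_k>0$ such that the following hold for all $\epsilon\in(0,1/2)$ and all sufficiently large $d$.*

1. *Every passive tester for degree-$k$ PTFs uses at least $c_kd^{k/2}$ examples.*
2. *If $d\le u\le\exp(d^{1/(4k+2)})$, every active tester with a pool of size $u$ requests at least $c_k\sqrt{d^k/\log u}$ labels.*
3. *For any $u\ge d$, every such tester requests at least $c_k\sqrt{d^k/(\log u)^{k+1}}$ labels.*

Part 1 shows that Theorem 4 is tight in $d$. Part 2 shows that it is tight up to a factor $O(\sqrt{\log d})$ among active testers with polynomial pools. At $k=1$, Part 2 improves the $(d/\log d)^{1/3}$ bound of Balcan et al. (2012). Part 3 shows that matching Theorem 5 requires a pool of size $\exp(\Omega(d^{k/(k+1)}))$.

**Sketch of the proof of Theorem 7.** As Balcan et al. (2012) do for halfspaces, we compare a random member of the class with random labels, and we reveal real values instead of signs. On the normalized pool, a random homogeneous polynomial is a Gaussian vector whose correlations are $k$-th powers of cosines. We show that every large enough set of $q$ pool points has $\|K_S-I\|^2=O(q^2/d^k)$, and then apply Lemma 6. The details are in Appendices D.2 and D.3.

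## 5 Conclusions

We showed that testing degree-$k$ PTFs under the Gaussian distribution takes $\Theta(d^{k/2})$ random examples, nearly as many labels from a polynomial pool, and a constant number of membership queries. Three questions remain open. The first is the dependence on $\epsilon$, which our iterated approximation does not control in a useful way. The second is the factor $\sqrt{\log d}$ between the active bounds. The third is the uniform distribution on the hypercube, where rotation invariance is not available.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.
- M.-F. Balcan, E. Blais, A. Blum, L. Yang. Active property testing. FOCS 2012.
- C. Berg. The cube of a normal distribution is indeterminate. Ann. Probab., 1988.
- E. Blais, R. Ferreira Pinto Jr., N. Harms. VC dimension and distribution-free sample-based testing. STOC 2021.
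- R. Brown, J. Durbin, J. Evans. Techniques for testing the constancy of regression relationships over time. JRSS B, 1975.
- A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett., 2001.
- X. Chen, A. De, Y. Huang, S. Nadimpalli, R. Servedio, T. Yang. Sublinear-query relative-error testing of halfspaces. arXiv:2604.01557, 2026.
- A. De, I. Diakonikolas, V. Feldman, R. Servedio. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. JACM, 2014.
- V. de la Peña, M. Klass, T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. Ann. Probab., 2004.
- I. Diakonikolas, D. Kane, A. Stewart. Learning geometric concepts with nasty noise. STOC 2018.
- O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. JACM, 1998.
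- N. Harms. Testing halfspaces over rotation-invariant distributions. SODA 2019.
- D. Kane. $k$-independent Gaussians fool polynomial threshold functions. CCC 2011.
- W. Kong, G. Valiant. Spectrum estimation from samples. Ann. Statist., 2017.
- W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS 2018.
- D. Kunisky, C. Moore, A. Wein. Tensor cumulants for statistical inference on invariant distributions. FOCS 2024.
- K. Matulef, R. O'Donnell, R. Rubinfeld, R. Servedio. Testing halfspaces. SIAM J. Comput., 2010.
- E. Mossel, J. Neeman. Robust optimality of Gaussian noise stability. JEMS, 2015.
- R. Price. A useful theorem for nonlinear devices having Gaussian inputs. IRE Trans. Inf. Theory, 1958.
- C. Riquelme, M. Ghavamzadeh, A. Lazaric. Active learning for accurate estimation of linear models. ICML 2017.
- L. Slot, S. Tiegel, M. Wiedmer. Testably learning polynomial threshold functions. NeurIPS 2024.
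- L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.

## A The Convex Surrogate (Proof of Proposition 1)

If $f(x)\ne\mathrm{sign}\,p(x)$, then $f(x)p(x)\le0$ and the logistic loss at $x$ is at least $\log2$. So an $\epsilon$-far function has $\mathrm{OPT}_\lambda(f)\ge\epsilon\log2\ge2\epsilon/3$ for every $\lambda$.

Now let $f=\mathrm{sign}(p)$. We may take $\|p\|=1$, replacing the zero polynomial by $1$. The inequality of Carbery and Wright (2001) states that $\mathbb P(|p(X)|\le\tau)\le Ck\tau^{1/k}$ for an absolute constant $C$. Evaluating the objective at $Rp$ gives

$$\mathrm{OPT}_\lambda(f)\le Ck\tau^{1/k}+e^{-2R\tau}+\lambda R^2/2.$$

Choose $\tau$, then $R$, then $\lambda$, so that each term is at most $\epsilon/18$. ∎

## B Approximation by Networks (Proof of Lemma 2)

In this appendix $k$ is fixed, and "uniformly" always includes uniformity in $d$.

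### B.1 Operations on Networks

**Lemma 8.** *Place arbitrary tensors $A_v$ on the vertices of a loopless multigraph, possibly with dangling edges that are left as free indices. The contraction has norm at most $\prod_v\|A_v\|$.*

*Proof.* Absorb the vertices one at a time, contracting all edges between the new vertex and the earlier ones in a single step. Since there are no loops, every non-dangling edge is contracted in some step. After reshaping, each step is a matrix product, and the Frobenius norm is submultiplicative. ∎

By (1), $\|C_j(p)\|\le\sqrt{j!}\,\|p\|$. So every network polynomial is bounded by a polynomial in $\|p\|$ that does not depend on $d$.

We also need a vector-valued version. A *network form* $N(p,h)$ is a finite linear combination, independent of $d$, of networks in which exactly one vertex carries a tensor of $h\in\mathcal P$ and all other vertices carry tensors of $p\in\mathcal P$. It is linear in $h$, so $N(p,h)=\langle Q(p),h\rangle$ for a unique $Q(p)\in\mathcal P$. We call $Q$ a *network map*. We use three closure properties.

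**(a)** By (1), the identity is a network map and $\|p\|^2$ is a network polynomial. If $N$ is a network form, then $N(p,1)$ is a network polynomial, since only terms with an isolated $h$-vertex survive.

**(b)** Products correspond to disjoint unions. So a product of network polynomials is a network polynomial, and the product of a network form and a network polynomial is a network form.

**(c)** Substituting network maps for the arguments at some vertices of a network gives a linear combination of networks. Indeed, by (1), $C_j(Q(p))$ is $j!$ times the symmetrization of the following tensor: take the terms of $N$ whose $h$-vertex has degree $j$, delete that vertex, and leave its edges dangling. After substitution, each edge of the outer network joins two disjoint inner networks, so no loop appears. In particular, network maps are closed under composition. A network polynomial composed with a network map is a network polynomial, and so is the inner product of two network maps.

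### B.2 One Gaussian Step

Let $F(p,h)$ be defined for $p,h\in\mathcal P$ in every dimension, continuous, and linear in $h$. Call $F$ *approximable* if both of the following hold.

1. There is $B_F$ such that $|F(p,h)|\le B_F(1+\|p\|)\|h\|$ for all $d,p,h$.
2. For all $R,\eta>0$ there is a network form $N$ such that $|F(p,h)-N(p,h)|\le\eta\|h\|$ for all $d$, all $h$ and all $\|p\|\le R$.

Fix an integer $M\ge k$. For $g\sim\mathcal N(0,I_d)$ define

$$U_gp=p+M^{-1/2}\,g\cdot\nabla p\in\mathcal P,\qquad(\mathcal UF)(p,h)=\mathbb E_gF(U_gp,U_gh).$$

**Lemma 9.** *If $F$ is approximable, then so is $\mathcal UF$.*

*Proof.* *Step 1: $\mathcal U$ maps network forms to network forms.* We have

$$C_j(U_gp)=C_j(p)+M^{-1/2}C_{j+1}(p)\,g,$$

where $g$ is contracted with one index. Expand a network accordingly. In each term, every vertex carries at most one copy of $g$. By Isserlis' formula, the expectation over $g$ is a sum over perfect matchings of these copies. Each matched pair adds an edge between two *distinct* vertices. The result is loopless and still has exactly one $h$-vertex.

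*Step 2: tails.* We have $\|g\cdot\nabla p\|^2=g^\mathsf T\Gamma g$ with $\Gamma=\mathbb E[\nabla p(X)\nabla p(X)^\mathsf T]\succeq0$. By (1),

$$\mathrm{Tr}\,\Gamma=\sum_j\frac{\|C_{j+1}(p)\|^2}{j!}\le k\|p\|^2.$$

Hence $\mathbb E\|U_gp\|^2\le(1+k)\|p\|^2$. By Cauchy–Schwarz, $\mathcal UF$ satisfies condition 1 with constant $(1+k)B_F$.

Let $\|p\|\le R$. Then $g^\mathsf T\Gamma g/(kR^2)$ is a combination of $\chi_1^2$ variables with nonnegative weights summing to at most $1$. Jensen's inequality gives $\mathbb E\exp(g^\mathsf T\Gamma g/(4kR^2))\le\sqrt2$. Since $Z:=\|U_gp\|^2\le2R^2+2g^\mathsf T\Gamma g$,

$$\mathbb E\exp\big(Z/(8kR^2)\big)\le e^{1/4}\sqrt2<2.\tag{3}$$

So all moments of $\|U_gp\|$ and $\|U_gh\|$ are bounded uniformly over $\|p\|\le R$ and $\|h\|\le1$.

*Step 3: truncation.* Fix $R$ and $\eta$. By linearity it suffices to treat $\|h\|\le1$. Write $F_g=F(U_gp,U_gh)$, and define $N_g$ in the same way for a network form $N$. We make three choices, in this order.

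First, let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,R_1^2]$ and to $0$ on $[4R_1^2,\infty)$. By condition 1, (3) and Cauchy–Schwarz, we can take $R_1$ so large that $\mathbb E[|F_g|(1-\chi(Z))]\le\eta$ uniformly.

Second, take $N$ from condition 2 for radius $2R_1$ and accuracy $\eta/\sqrt{1+k}$. Then $\mathbb E[|F_g-N_g|\chi(Z)]\le\eta$. By Lemma 8 and (3), there is $B_1>0$ such that $\mathbb EN_g^2\le B_1^2$ uniformly.

Third, put $a=1/(16kR^2)$ and take a univariate polynomial $\pi$ such that

$$|\chi(t)-\pi(t)|\le\frac{\eta}{2B_1}e^{at}\qquad\text{for all }t\ge0.$$

Such a polynomial exists because the functions $t^je^{-at}$ span a dense subspace of $C_0[0,\infty)$. To see this, suppose a finite signed measure annihilates all of them. Its Laplace transform is analytic on the right half-plane and has all derivatives zero at $a$. So the transform vanishes, and the measure is zero.

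By Cauchy–Schwarz and (3), $\mathbb E[|N_g|\,|\chi(Z)-\pi(Z)|]\le\eta$. The three bounds together give

$$\big|(\mathcal UF)(p,h)-\mathbb E[N_g\,\pi(Z)]\big|\le3\eta.$$

The last expectation is $\mathcal U$ applied to $N(p,h)\pi(\|p\|^2)$. It is a network form by (a), (b) and Step 1. ∎

### B.3 Nonlinear Functions of a Polynomial

**Lemma 10.** *If $\psi:\mathbb R\to\mathbb R$ is $1$-Lipschitz, then $F_\psi(p,h)=\mathbb E[\psi(p(X))h(X)]$ is approximable.*

*Proof.* Condition 1 follows from Cauchy–Schwarz. For condition 2, start from $F_0(p,h)=\psi(C_0(p))\,C_0(h)$. Since $|C_0(p)|\le\|p\|$, the Weierstrass theorem shows that $F_0$ is approximable, using networks made of isolated vertices. By Lemma 9, $\mathcal U^MF_0$ is approximable.

Let $g_1,\dots,g_M$ be independent standard Gaussian vectors. Then $\mathcal U^MF_0(p,h)=\mathbb E[\psi(\tilde p)\tilde h]$, where

$$\tilde p=C_0(U_{g_1}\cdots U_{g_M}p)=\sum_{j=0}^kM^{-j/2}\sum_{t_1<\dots<t_j}\langle C_j(p),g_{t_1}\otimes\dots\otimes g_{t_j}\rangle$$

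and $\tilde h$ is defined likewise. The summands are orthogonal, so

$$\mathbb E\tilde p^2=\sum_j\binom MjM^{-j}\|C_j(p)\|^2\le\|p\|^2.$$

Put $X=M^{-1/2}\sum_tg_t$. For distinct $t_1,\dots,t_j$, Gaussian integration by parts gives $\mathbb E[p(X)\,g_{t_1}\otimes\dots\otimes g_{t_j}]=M^{-j/2}C_j(p)$. Thus $\mathbb E[p(X)\tilde p]=\mathbb E\tilde p^2$, and

$$\mathbb E(p(X)-\tilde p)^2=\sum_{j\le k}\frac{\|C_j(p)\|^2}{j!}\Big(1-\prod_{i<j}\big(1-\tfrac iM\big)\Big)\le\frac{k^2}{M}\|p\|^2.$$

The same holds for $h$. Since $\psi$ is $1$-Lipschitz, Cauchy–Schwarz gives

$$|F_\psi(p,h)-\mathcal U^MF_0(p,h)|\le\frac k{\sqrt M}\big(|\psi(0)|+2\|p\|\big)\|h\|.$$

Given $R$ and $\eta$, choose $M$ so that this is at most $\eta\|h\|/2$ for $\|p\|\le R$. Then approximate $\mathcal U^MF_0$ to accuracy $\eta/2$. ∎

### B.4 Proof of Lemma 2

The function $J_c$ is strongly convex, with gradient $\Pi\tanh(p)-c+\lambda p$. Its minimizer $p^\star$ therefore satisfies $\|p^\star\|\le2/\lambda$ and is a fixed point of

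$$p\mapsto\frac{p-\Pi\tanh(p)+c}{1+\lambda}.$$

This map contracts by the factor $1/(1+\lambda)$, because $p-\Pi\tanh(p)=\Pi(p-\tanh p)$ and $t\mapsto t-\tanh t$ is $1$-Lipschitz.

Fix $\eta\in(0,1]$. Apply Lemma 10 to $\tanh$, and to $\Psi$ with $h=1$. We obtain a network map $Q$ and a network polynomial $N_\Psi$ such that, for $\|p\|\le4/\lambda$,

$$\|Q(p)-\Pi\tanh(p)\|\le\eta,\qquad|N_\Psi(p)-\mathbb E\Psi(p(X))|\le\eta.$$

Define $p_0=0$ and $p_{t+1}=(p_t-Q(p_t)+c)/(1+\lambda)$, and let $e_t=\|p_t-p^\star\|$. We have $e_0\le2/\lambda$. If $e_t\le2/\lambda$, then $\|p_t\|\le4/\lambda$, and so $e_{t+1}\le(e_t+\eta)/(1+\lambda)\le2/\lambda$. By induction this recursion holds for all $t$, and

$$e_T\le\frac2\lambda(1+\lambda)^{-T}+\frac\eta\lambda.$$

By (c), $p_T$ is a network map of $c$, and

$$\Lambda(c)=N_\Psi(p_T)-\langle c,p_T\rangle+\frac\lambda2\|p_T\|^2$$

is a network polynomial. On the ball of radius $4/\lambda$, the gradient of $J_c$ has norm at most $6$. Hence $|\Lambda(c)-J_c(p^\star)|\le\eta+6e_T$. This is at most $\delta$ for suitable $T$ and $\eta$ that depend only on $\lambda$ and $\delta$. ∎

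## C Performance Guarantees for Network-Test

### C.1 Variance of a Network (Proof of Proposition 3)

Write $\widehat C^{(v)}_{\deg v}=C_{\deg v}(f)+\Delta_v$. The tensors $\Delta_v$ are independent and centered. By (1), each has covariance operator at most $(k!/m)I$, and $\|C_{\deg v}(f)\|^2\le k!$. Multilinearity gives

$$\widehat I_G-I_G(f)=\sum_{\emptyset\ne S\subseteq V}\Big\langle W_S,\bigotimes_{v\in S}\Delta_v\Big\rangle.$$

Up to the order of its indices, $W_S$ is a tensor product with two kinds of factors. There is one $d\times d$ identity matrix for each of the $e(S)$ edges inside $S$. The remaining factor is the contraction of the tensors outside $S$, with the edges into $S$ left dangling. Lemma 8 gives

$$\|W_S\|^2\le d^{e(S)}(k!)^{|V|-|S|},\qquad\text{where }e(S)\le k|S|/2.$$

By independence, the covariance operator of $\bigotimes_{v\in S}\Delta_v$ is the tensor product of the individual ones, so it is at most $(k!/m)^{|S|}I$. The term indexed by $S$ thus has second moment at most $(k!)^r(d^{k/2}/m)^{|S|}$. Terms with different $S$ are uncorrelated, since some $\Delta_v$ appears in exactly one of them. Summing over $S$ proves the claim. ∎

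### C.2 Random Examples (Proof of Theorem 4)

For $B\ge r$ we have $(1+1/B)^r-1\le2r/B$. By Proposition 3 and the triangle inequality in $L^2$, the statistic $\sum_Ga_G\widehat I_G$ estimates $\Lambda(\Pi f)$ with root mean squared error at most

$$\sum_G|a_G|\sqrt{2r(k!)^r/B}.$$

Since $\Lambda$ depends only on $k$ and $\epsilon$, we can choose $B=B(k,\epsilon)$ to make this at most $\epsilon/20$. By Chebyshev's inequality, Lemma 2 and (2), the statistic is within $\epsilon/5$ of $\mathrm{OPT}_\lambda(f)$ with probability at least $3/4$. Correctness follows from Proposition 1, because

$$\frac\epsilon6+\frac\epsilon5<\frac{2\epsilon}5<\frac{2\epsilon}3-\frac\epsilon5.$$

The algorithm uses $rm$ examples, and each $\widehat I_G$ is a sum of $d^{|E|}$ products. ∎

### C.3 Membership Queries (Proof of Theorem 5)

By the argument of Appendix C.2, it suffices to estimate each $I_G(f)$ to any prescribed mean squared error, with a number of non-adaptive queries independent of $d$. Let $G$ have $r\ge1$ vertices and $e$ edges.

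Define $\bar f(z)=\mathbb Ef((z+Z')/\sqrt2)$ with $Z'\sim\mathcal N(0,I_d)$. This function is smooth, and $\nabla^j\bar f(z)=\mathbb E[f((z+Z')/\sqrt2)\mathbf H_j(Z')]$. By (1) and the definition of $C_j$,

$$\sup_z\|\nabla^j\bar f(z)\|\le\sqrt{j!},\qquad\mathbb E\nabla^j\bar f(X)=2^{-j/2}C_j(f).\tag{4}$$

For $\rho=(\rho_{vw})_{v<w}$ with entries in $(-1/r,1/r)$, let $Z_1,\dots,Z_r$ be jointly Gaussian standard vectors with $\mathbb EZ_vZ_w^\mathsf T=\rho_{vw}I_d$. Their joint covariance is positive definite by diagonal dominance. Put $\Phi(\rho)=\mathbb E\prod_v\bar f(Z_v)$.

The identity of Price (1958) states that, for smooth $F$ with bounded derivatives,

$$\partial_{\rho_{vw}}\mathbb EF(Z_1,\dots,Z_r)=\sum_{i=1}^d\mathbb E\,\partial_{z_{v,i}}\partial_{z_{w,i}}F(Z_1,\dots,Z_r).$$

For a loopless multigraph $G'$ on the same vertices, let $\partial^{G'}$ differentiate once in $\rho_{vw}$ for each edge $vw$. Applying the identity repeatedly shows that $\partial^{G'}\Phi(\rho)$ is the expected contraction, along $G'$, of the tensors $\nabla^{\deg_{G'}v}\bar f(Z_v)$. Lemma 8 and (4), with independence at $\rho=0$, give

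$$|\partial^{G'}\Phi(\rho)|\le\prod_v\sqrt{(\deg_{G'}v)!},\qquad\partial^G\Phi(0)=2^{-e}I_G(f).$$

Replace each derivative in $\partial^G\Phi(0)$ by a forward difference quotient with step $s<1/(r(e+1))$. The result is an average of $\partial^G\Phi$ over points with $\|\rho\|_1\le es$. It therefore differs from $2^{-e}I_G(f)$ by at most $es\prod_v\sqrt{(\deg v+1)!}$.

The result is also a linear combination of values of $\Phi$, with absolute coefficients summing to at most $(2/s)^e$. Each value is the mean of the $\pm1$ variable $\prod_vf((Z_v+Z_v')/\sqrt2)$, where the $Z'_v$ are independent standard Gaussian vectors. One draw of this variable costs $r$ queries. Choose $s$ to control the bias, and then the number of draws to control the variance. Neither choice depends on $d$ or $f$. ∎

## D Lower Bounds

### D.1 Adaptive Gaussian Observations (Proof of Lemma 6)

Work under $Y\sim\mathcal N(0,K)$. Let $i_1,\dots,i_q$ be the coordinates read, let $S_t=\{i_1,\dots,i_t\}$, and let $\mathcal F_t$ be generated by the first $t$ observations. The index $i_t$ is $\mathcal F_{t-1}$-measurable. The hypothesis implies $K_{S_t}\succeq I/2$.

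By induction on $t$, the law of $Y$ given $\mathcal F_t$ is $\mathcal N(\mu_t,K_t)$. Here $\mu_0=0$, $K_0=K$, and

$$z_t=\frac{Y_{i_t}-\mu_{t-1}(i_t)}{\sqrt{K_{t-1}(i_t,i_t)}},\qquad\ell_t=\frac{K_{t-1}(\cdot,i_t)}{\sqrt{K_{t-1}(i_t,i_t)}},\qquad\mu_t=\mu_{t-1}+\ell_tz_t,\qquad K_t=K_{t-1}-\ell_t\ell_t^\mathsf T.$$

Indeed, given $\mathcal F_{t-1}$ the index $i_t$ is fixed, and this is the formula for conditioning a Gaussian vector on one coordinate. In particular, the residual $z_t$ is standard normal given $\mathcal F_{t-1}$, and $\ell_t$ is $\mathcal F_{t-1}$-measurable.

Let $V_t(i)=\sum_{s\le t}\ell_s(i)^2=1-K_t(i,i)$. Abbreviate $a_t=\mu_{t-1}(i_t)$ and $v_t=V_{t-1}(i_t)$. The Schur complement formula gives

$$v_t=K_{i_t,S_{t-1}}K_{S_{t-1}}^{-1}K_{S_{t-1},i_t}\le2\sum_{s<t}K(i_s,i_t)^2.$$

Hence $\sum_tv_t\le\|K_{S_q}-I\|^2\le\beta^2$ on every path.

Given the past, the $t$-th observation is $\mathcal N(a_t,1-v_t)$ under $P$ and $\mathcal N(0,1)$ under $P_0$. Since $-v-\log(1-v)\le v^2$ on $[0,1/4]$, the chain rule yields

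$$\mathrm{KL}(P\|P_0)=\frac12\,\mathbb E\sum_t\big(a_t^2-v_t-\log(1-v_t)\big)\le\frac12\,\mathbb E\sum_ta_t^2+\frac{\beta^4}2.\tag{5}$$

We bound the $a_t$ by the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). For every $i$ and every real $\alpha$, the process $\exp(\alpha\mu_t(i)-\alpha^2V_t(i)/2)$ is a martingale with mean one. Put $\nu=\beta^2/q$ and average over $\alpha\sim\mathcal N(0,1/\nu)$. This gives the mean-one martingale

$$\mathcal M_t(i)=\sqrt{\frac\nu{\nu+V_t(i)}}\ \exp\Big(\frac{\mu_t(i)^2}{2(\nu+V_t(i))}\Big).$$

Let $\tau_i=t-1$ if $i_t=i$, and $\tau_i=q$ if coordinate $i$ is never read. This is a bounded stopping time, so $\mathbb E\mathcal M_{\tau_i}(i)=1$. Define

$$\Xi=2\log\sum_{i=1}^u\mathcal M_{\tau_i}(i)+\log(1+q).$$

By Jensen's inequality, $\mathbb E\,\Xi\le2\log u+\log(1+q)\le4\log u$. Since $v_t\le q\nu$, for every $t$ we have

$$0\le\frac{a_t^2}{\nu+v_t}=2\log\mathcal M_{t-1}(i_t)+\log\Big(1+\frac{v_t}\nu\Big)\le\Xi.$$

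Therefore $\sum_ta_t^2\le2\beta^2\,\Xi$. Substituting in (5) gives $\mathrm{KL}(P\|P_0)\le4\beta^2\log u+\beta^4/2\le5\beta^2\log u$. ∎

### D.2 Correlations in a Random Pool

Let $X_1,\dots,X_u$ be the pool. Put $\theta_i=X_i/\|X_i\|$ and $K(i,j)=\langle\theta_i,\theta_j\rangle^k$. Also put $L=\log u$ and $\kappa=(2k-1)!!$.

**Lemma 11.** *Let $u\ge d$. Each of the following holds with probability $1-o(1)$ as $d\to\infty$.*

1. *Every set $S$ satisfies $\|K_S-I\|^2\le|S|^2(6L/d)^k$.*
2. *Suppose $L\le d^{1/(4k+2)}$, and let $b=\lceil32k^2(6L)^{2k-1}L\rceil$. Then every $S$ with $|S|\ge b$ satisfies $\|K_S-I\|^2\le4(\kappa+1)(2/d)^k|S|^2$.*

*Proof.* For $i\ne j$, the spherical cap bound gives $\mathbb P(|\langle\theta_i,\theta_j\rangle|>t)\le2e^{-dt^2/2}$. Part 1 follows from a union bound with $t^2=6L/d$.

For Part 2, put $A=\sqrt{6L}$ and $\omega(t)=\min(|t|,A)^{2k}$. The assumption on $L$ gives $bA=O_k(L^{2k+1/2})=o(\sqrt d)$. Let $\mathcal E$ be the event that $\|X_j\|^2\ge d/2$ and $|\langle\theta_i,X_j\rangle|\le A$ for all $i\ne j$. Then $\mathbb P(\mathcal E^c)\le ue^{-d/16}+2/u=o(1)$. On $\mathcal E$ we have

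$$K(i,j)^2\le(2/d)^k\,\omega(\langle\theta_i,X_j\rangle)\qquad(i\ne j).$$

Also on $\mathcal E$, the Gram matrix of any $b$ of the $\theta_i$ has operator norm at most $1+bA\sqrt{2/d}\le2$.

Fix $b$ indices and relabel them $1,\dots,b$. Define $R_t=\sum_{s<t}\omega(\langle\theta_s,X_t\rangle)$ if the Gram matrix of $\theta_1,\dots,\theta_{t-1}$ has operator norm at most $2$, and $R_t=0$ otherwise. Given $X_1,\dots,X_{t-1}$, the variable $R_t$ has mean at most $b\kappa$. It is also a Lipschitz function of $X_t$, with constant $2kA^{2k-1}\sqrt{2b}$. By Gaussian concentration, it is conditionally sub-Gaussian about its mean with variance proxy $8k^2A^{4k-2}b$. Therefore

$$\mathbb P\Big(\sum_{t\le b}R_t>(\kappa+1)b^2\Big)\le\exp\Big(-\frac{b^2}{16k^2A^{4k-2}}\Big)\le u^{-2b}.$$

Take a union bound over the at most $u^b$ sets of size $b$, and intersect with $\mathcal E$. In every such set, the average of $K(i,j)^2$ over pairs is then at most

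$$(2/d)^k(\kappa+1)\,b^2\Big/\binom b2\le4(\kappa+1)(2/d)^k.$$

The average over pairs in a larger set is the mean of these averages over its subsets of size $b$, so it obeys the same bound. ∎

### D.3 Proof of Theorem 7

*A random PTF.* Let $W$ be a $k$-tensor with i.i.d. standard normal entries, and let $f(x)=\mathrm{sign}\langle W,x^{\otimes k}\rangle$. A tester accepts $f$ with probability at least $2/3$. Given the pool, the labels are the signs of $Y_i=\langle W,\theta_i^{\otimes k}\rangle$, and $Y\sim\mathcal N(0,K)$.

*A random far function.* Partition $\mathbb R^d$ into $J$ concentric shells of equal Gaussian mass. Let $f$ equal $\xi_j$ on the $j$-th shell, where the $\xi_j$ are independent uniform signs. By Kolmogorov's inequality, with probability at least $0.99$ all partial sums of the $\xi_j$ are at most $10\sqrt J$ in absolute value. In that case, for every interval $\mathcal I$,

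$$\big|\mathbb E[f(X)\mathbf 1\{\|X\|\in\mathcal I\}]\big|\le20/\sqrt J.$$

Along a ray from the origin, a polynomial $p\in\mathcal P$ either vanishes identically or has at most $k$ roots. So, apart from these roots, the ray splits into at most $k+1$ intervals on which $\mathrm{sign}(p)$ is constant. The norm and the direction of $X$ are independent, so $\mathbb E[f\,\mathrm{sign}(p)]\le20(k+1)/\sqrt J$ for every $p\in\mathcal P$. Thus $f$ is $\epsilon$-far once $J$ is large enough.

If also $J\ge100u^2$, the pool points fall in distinct shells with probability at least $0.99$. Their labels are then distributed as the signs of $Y\sim\mathcal N(0,I)$. Consequently, a tester accepts such independent labels with probability at most $1/3+0.02$.

*Comparison.* The acceptance probabilities under $Y\sim\mathcal N(0,K)$ and $Y\sim\mathcal N(0,I)$ must therefore differ by more than $0.3$. Reveal $Y_i$ whenever the tester requests label $i$. Suppose that, for a set of pools of probability at least $0.9$ and for every value of the tester's coins, the two laws of the observations have divergence at most $0.05$. By Pinsker's inequality, the acceptance probabilities then differ by at most $0.1+\sqrt{0.025}<0.3$, a contradiction. It remains to establish this divergence bound when the number of labels $q$ is too small.

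*Part 1.* Here the tester reads all $u=q$ labels. Since $\mathbb E\langle\theta_1,\theta_2\rangle^{2k}\le\kappa d^{-k}$, we have $\mathbb E\|K-I\|^2\le\kappa q^2d^{-k}$. If $q\le d^{k/2}/(10\sqrt\kappa)$, Markov's inequality gives $\|K-I\|^2\le0.1$ with probability at least $0.9$. On this event the eigenvalues $\gamma_i$ of $K-I$ lie in $[-1/2,1/2]$, and

$$\mathrm{KL}\big(\mathcal N(0,K)\,\|\,\mathcal N(0,I)\big)=\frac12\sum_i\big(\gamma_i-\log(1+\gamma_i)\big)\le\frac12\sum_i\gamma_i^2\le0.05.$$

*Parts 2 and 3.* Put $\beta^2=1/(100L)$. For Part 2 let $q=\lfloor\beta(d/2)^{k/2}/(2\sqrt{\kappa+1})\rfloor$. Since $b\sqrt L=o(\sqrt d)$ and $u\ge d$, we have $\min(q,u)\ge b$ for large $d$. For Part 3 let $q=\lfloor\beta(d/(6L))^{k/2}\rfloor$. We may assume $q\ge1$, since every tester needs at least one label.

A tester with at most $q$ requests can be padded to make exactly $\min(q,u)$ distinct requests. By the corresponding part of Lemma 11, with probability at least $0.9$ all sets of that size satisfy $\|K_S-I\|\le\beta$. Lemma 6 then bounds the divergence by $5\beta^2L=0.05$. So every active tester needs more than $q$ labels. ∎
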